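# A Short Analysis of Memory-Efficient Nash Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

ME-Nash-QL, due to Li, Jiao, Shan and Yan, is a model-free self-play algorithm for two-player zero-sum Markov games that uses $O(SABH)$ memory. Their main theorem states that its Markov policies have average Nash gap at most $\varepsilon$ after $\widetilde O(H^4SAB/\varepsilon^2+H^7SAB/\varepsilon)$ samples. We give a short, self-contained proof of this bound, after a correction. The theorem is false for the algorithm as printed, whose policy can stay fixed forever. We therefore recompute the policy after every sample, and let each player store the marginal that produced its best value bound. The guarantee concerns these stored policies; for the marginals of the exploration policy it can fail. All value updates, bonuses, and orders of space and time complexity are unchanged. The proof applies one recursion twice and needs no covering argument.

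## 1 Introduction

Consider a two-player zero-sum Markov game with $S$ states, $A$ and $B$ actions, and horizon $H$. Li, Jiao, Shan and Yan [1] proposed *Memory-Efficient Nash Q-Learning* (ME-Nash-QL) to learn an equilibrium of such a game without storing a transition model. It keeps upper and lower value estimates and reduces their variance with *reference values*, which are frozen once they are accurate to within 1. Theorem 1 of [1] asserts sample complexity $\widetilde O(H^4SAB/\varepsilon^2)$ with Markov policies, after a burn-in of $\widetilde O(SABH^{10})$ samples.

The proof in [1] occupies five appendices. Much of its length comes from comparing each reference with its final value, which depends on future samples. This suggests a question:

> *Can the guarantee be proved using only the distance between the upper and lower estimates, without looking at the final references?*

We show that it can. The distance between the two references splits into an unsettled part, whose total is small, and a settled part. The settled part is zero until the references freeze and constant afterwards. It is therefore **nondecreasing**, so its bias has a favorable sign and can be dropped. Table 1 lists the simplifications.

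**Table 1.** Main components of the two analyses.

| Quantity | Analysis in [1] | This paper |
|---|---|---|
| Cost of unsettled references | Weighted sums, dyadic level sets, tail integration (App. C.2, C.3) | The main recursion with a threshold |
| Error due to references | Union bound over all vectors of visit counts, and a net over value functions (App. E.3) | Monotonicity of the settled part |
| Sum of variances | Comparison with values of executed policies, using a preliminary regret bound (App. E.2) | One telescoping sum |

### 1.1 Contributions

- We prove the sample complexity and burn-in bounds of [1] for ME-Nash-QL with a corrected policy update (Theorem 1). The result holds for every $\varepsilon$, adaptive initial states, and any choice of equilibria. It also covers the final policy pair.
- We show that the printed theorem is false, and that removing the faulty update test is not enough (Proposition 1). Thus Theorem 1 is a corrected statement: it bounds the Nash gap of stored policies, not of the policies used to collect samples.

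We do not treat the multi-player extension in [1].

### 1.2 Related work

**Markov games.** Exploration through coarse correlated equilibria was introduced by Xie et al. [2] and used in Nash Q-learning [3] and the model-based Nash-VI [4]. Feng et al. [5] obtained the optimal horizon dependence with a model-free method whose output is not Markov.

**Monotone values and Markov policies.** Feng et al. observed that equilibrium values need not be monotone over time. Li, Di, Zhao and Gu [6] proved that monotone values cannot in general both certify the current marginals and be controlled by the current confidence width. This is the obstruction behind Proposition 1(b). Storing a strategy together with a monotone value is an existing idea; see Sidford et al. [7] and monotonic V-learning [8].

**Single-agent RL.** The learning rate and the basic recursion over steps come from Jin et al. [9], and reference-advantage decomposition from Zhang, Zhou and Ji [10]. Early settlement and the bonuses come from Li, Shi, Chen and Chi [11], whose analysis [1] adapts. Our Lemmas 3 and 4 condense their optimism argument.

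The closest earlier simplification is the surrogate reference of Zheng, Zhang and Xue [12]. It removes the covering argument from the single-agent worst-case analysis in [13]. Like their surrogate, our settled part is known before the next sample is drawn. Unlike it, ours does not involve the optimal value and is nondecreasing, so its bias needs no estimate. Our threshold is a form of the clipping technique [14, 15], and the telescoping of squared values is familiar from [16].

## 2 Problem Formulation

At step $h\in[H]$ in state $s$, the max-player picks $a\in[A]$ and the min-player picks $b\in[B]$. The max-player receives the deterministic reward $r_h(s,a,b)\in[0,1]$, and the next state has law $P_h(\cdot\mid s,a,b)$. There are $K$ episodes and $T=KH$ samples. The initial state $s_1^k$ of episode $k$ may depend on the past.

**Value functions and best responses.** For a joint Markov policy $\pi$, let $V_h^\pi$ be the expected reward from step $h$ on, and write $(\mathbb D_{\pi_h}Q)(s)=\mathbb E_{(a,b)\sim\pi_h(s)}Q(s,a,b)$. The best-response values against a Markov policy $\nu$ of the min-player satisfy
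$$
Q_h^{\dagger,\nu}=r_h+P_hV_{h+1}^{\dagger,\nu},\qquad V_h^{\dagger,\nu}(s)=\max_a\mathbb E_{b\sim\nu_h(s)}Q_h^{\dagger,\nu}(s,a,b).
$$
The values $Q^{\mu,\dagger},V^{\mu,\dagger}$ against a policy $\mu$ of the max-player are symmetric. The equilibrium values satisfy $V^{\mu,\dagger}\le V^\star\le V^{\dagger,\nu}$ and $Q_h^\star=r_h+P_hV_{h+1}^\star$. All values and estimates vanish at step $H+1$.

**Learning objective.** If the learner holds Markov policies $(\mu^k,\nu^k)$ at the start of episode $k$, its cumulative Nash gap is
$$
\operatorname{Gap}(K)=\sum_{k=1}^K\big(V_1^{\dagger,\nu^k}-V_1^{\mu^k,\dagger}\big)(s_1^k).
$$

**Notation.** A *cell* is a tuple $(h,s,a,b)$, and $D=SABH$ is the number of cells. Put $\iota=\log(SABT/\delta)$. The gap is zero when $AB=1$, so we assume $AB\ge2$ and hence $\iota\ge\log2$. A superscript $k$ on a table denotes its content at the start of episode $k$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the bonus constant $c_{\rm b}$.

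## 3 Algorithm and theoretical guarantees

### 3.1 Algorithm description

**$Q$-function estimation.** Define
$$
\eta_n=\frac{H+1}{H+n},\qquad \eta_i^n=\eta_i\prod_{j=i+1}^n(1-\eta_j),\qquad u_i^n=\sum_{j=i}^n\frac{\eta_j^n}{j}.
$$
The algorithm keeps values $\overline V,\underline V$ and references $\overline R,\underline R$, the latter written $\overline V^{\rm R},\underline V^{\rm R}$ in [1].

Fix a cell at step $h$, with reward $r$ and transition law $P$. Let $k_i$ be the episode of its $i$-th visit and $y_i$ the resulting next state. For a table $f$, abbreviate $f_i=f_{h+1}^{k_i}$. After $n\ge1$ visits, the two upper estimates are
$$
Q^{\rm UCB}=r+\sum_{i=1}^n\eta_i^n\Big(\overline V_i(y_i)+c_{\rm b}\sqrt{H^3\iota/i}\Big),\tag{1}
$$
$$
\overline Q^{\rm R}=r+\sum_{i=1}^n\eta_i^n(\overline V_i-\overline R_i)(y_i)+\sum_{i=1}^nu_i^n\overline R_i(y_i)+\overline\beta_n,\tag{2}
$$
where
$$
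\overline\beta_n=\frac{c_{\rm b}\iota}{\sqrt n}\big(\overline\sigma^{\rm r}+\sqrt H\,\overline\sigma^{\rm a}\big)+c_{\rm b}H^2\iota^2\sum_{i=1}^n\eta_i^n\,i^{-3/4}.\tag{3}
$$
Here $\overline\sigma^{\rm r}$ is the standard deviation of the numbers $\overline R_i(y_i)$ under uniform weights, and $\overline\sigma^{\rm a}$ is that of $(\overline V_i-\overline R_i)(y_i)$ under the weights $\eta_i^n$. The lower estimates $Q^{\rm LCB},\underline Q^{\rm R}$ use $\underline V,\underline R$ and subtract their bonuses.

These are the recursions of [1, Algorithm 2] written out. In particular, if $B_n$ denotes the first term of (3), their $n$-th update adds the bonus $B_n-(1-\eta_n)B_{n-1}+\eta_nc_{\rm b}H^2\iota^2n^{-3/4}$, and these bonuses telescope to (3). All quantities are computed from $O(1)$ running averages per cell.

**Policy computation.** A *coarse correlated equilibrium* (CCE) of two matrices $\overline Q,\underline Q$ is a distribution $\pi$ on pairs $(a,b)$ with
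$$
\mathbb E_\pi\overline Q(a,b)\ge\max_{a'}\mathbb E_\pi\overline Q(a',b),\qquad \mathbb E_\pi\underline Q(a,b)\le\min_{b'}\mathbb E_\pi\underline Q(a,b').
$$
One exists by Nash's theorem, and linear programming finds one.

> **Algorithm 1: ME-Nash-QL with stored marginals.**
> Set $\overline Q,\overline V,\overline R$ to $H$ and $\underline Q,\underline V,\underline R$ to $0$ at steps $h\le H$. Choose any $\pi$, with marginals $\mu,\nu$. In each episode and at each step $h$, with current state $s$:
>
> 1. Play $(a,b)\sim\pi_h(s)$ and update the four estimates of the visited cell.
> 2. At that cell, set $\overline Q\leftarrow\min\{\overline Q,Q^{\rm UCB},\overline Q^{\rm R}\}$ and $\underline Q\leftarrow\max\{\underline Q,Q^{\rm LCB},\underline Q^{\rm R}\}$.
> 3. Set $\pi_h(s)$ to a CCE of $\overline Q_h(s,\cdot,\cdot)$ and $\underline Q_h(s,\cdot,\cdot)$.
> 4. Set $\overline V_h(s)\leftarrow\min\{\overline V_h(s),\mathbb D_{\pi_h}\overline Q_h(s)\}$ and $\underline V_h(s)\leftarrow\max\{\underline V_h(s),\mathbb D_{\pi_h}\underline Q_h(s)\}$.
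> 5. If $\overline V_h(s)$ changed, store the $b$-marginal of $\pi_h(s)$ as $\nu_h(s)$. If $\underline V_h(s)$ changed, store its $a$-marginal as $\mu_h(s)$.
> 6. Unless $(h,s)$ is *settled*, copy $\overline V_h(s),\underline V_h(s)$ into $\overline R_h(s),\underline R_h(s)$, and declare $(h,s)$ settled if $\overline V_h(s)-\underline V_h(s)\le1$.

There are two changes from [1, Algorithm 1].

- Its line 13 performs our step 3 only if fresh estimates attain both the minimum and the maximum in step 2. We delete this test.
- It takes $\mu,\nu$ to be the current marginals of $\pi$. We use step 5 instead, which has no effect on the samples collected.

We read the settlement flag of [1] as indexed by $(h,s)$, as its analysis requires. The space complexity remains $O(SABH)$ and the running time $O(T\operatorname{poly}(AB))$.

### 3.2 Main results

**Theorem 1.** *Let $\delta\in(0,1)$ and let $c_{\rm b}$ be a large enough universal constant. With probability at least $1-\delta$, Algorithm 1 satisfies*
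$$
\operatorname{Gap}(K)\lesssim\sqrt{H^2SABT}\,\log^2\frac{SABT}{\delta}+H^6SAB\log^2\frac{SABH}{\delta}.\tag{4}
$$
*Hence, for a constant $C_0$, we have $\operatorname{Gap}(K)/K\le\varepsilon$ whenever*
$$
T\ge C_0\Big(\frac{H^4SAB}{\varepsilon^2}\log^4\frac{SABT}{\delta}+\frac{H^7SAB}{\varepsilon}\log^2\frac{SABH}{\delta}\Big).\tag{5}
$$
*The same bounds hold with every $(\mu^k,\nu^k)$ replaced by the final pair $(\mu^{K+1},\nu^{K+1})$.*

**Sample complexity and burn-in cost.** The first term of (4) dominates once $T\ge SABH^{10}$. The first term of (5) is that of [1]. In the second term, [1] prints $\log^3(SAB/\delta)$ but derives it from a bound with $\log^3(SABT/\delta)$, so we regard the missing $T$ as a misprint. Up to a constant, (5) asks for no more samples than their derived condition. When $H\le SAB/\delta$, it also asks for no more than the printed one.

**Why a correction is needed.** Appendix C.1 of [1] treats $\pi$ as a CCE of the current matrices and uses $\overline V=\mathbb D_\pi\overline Q$. The update test can break the first property, and the running minimum can break the second. Both failures affect the conclusion.

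**Proposition 1.** *Fix $c_{\rm b}$ and $\delta$ as above, and measure $\operatorname{Gap}(K)$ with the current marginals of $\pi^k$.*

*(a) For the algorithm printed in [1], with any initial policy, there is a game with $\operatorname{Gap}(K)\ge K/2$ for all $K$.*

*(b) If the test is deleted, there is a fixed game in which some initial policy and choice of CCEs give $\operatorname{Gap}(K)=\Omega(K/\log K)$.*

The proof is in Appendix C. Appendix D shows that the executed policies still have nearly the equilibrium value on average. Neither is used to prove Theorem 1.

## 4 Analysis

We use three standard tools, proved in Appendices A and B. Their constants are absolute. Put $\delta'=\delta/(30SABT)$.

**Lemma 1 (weights).**

*(a) $(\eta_i^n)_{i\le n}$ and $(u_i^n)_{i\le n}$ are probability vectors, with $\eta_i^n\le2H/n$ and $u_i^n\le2/n$.*

*(b) $n^{-\alpha}\le\sum_i\eta_i^ni^{-\alpha}\le2n^{-\alpha}$ for $0\le\alpha\le1$.*

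*(c) $\sum_{n\ge i}\eta_i^n\le1+1/H$.*

*(d) $\sum_i(u_i^n-\eta_i^n)c_i$ is nonnegative if $(c_i)$ is nonincreasing, and nonpositive if $(c_i)$ is nondecreasing.*

**Lemma 2 (Freedman's inequality [17]).** *Let $X_1,\dots,X_m$ be adapted, with $m\le T$ and $|X_i|\le M$. Let $\mathbb E_i$ denote expectation given the past, and let $v$ be the sum of the conditional variances. With probability at least $1-\delta'$,*
$$
\Big|\sum_i(X_i-\mathbb E_iX_i)\Big|\lesssim\sqrt{v\iota}+M\iota .
$$

**Lemma 3 (weighted samples).** *Fix a cell, $n\le K$, a probability vector $(p_i)_{i\le n}$ with entries at most $\rho$, and weights $0\le w_i\le2p_i$. Suppose each function $f_i$ is known before $y_i$ is drawn and $|f_i|\le M$. Let $\sigma$ be the standard deviation of the numbers $f_i(y_i)$ under $p$. With probability at least $1-3\delta'$,*
$$
\Big|\sum_iw_i\big(f_i(y_i)-Pf_i\big)\Big|\lesssim\min\Big\{M\sqrt{\rho\iota},\ \ \sigma\sqrt{\rho\iota}+M(\rho\iota)^{3/4}\Big\}.
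$$

For $w=\eta^n$ we take $p=\eta^n$ and $\rho=2H/n$. For $w=u^n$ we take $p$ uniform and $\rho=1/n$.

**The good event.** We invoke Lemma 3 eight times for each cell and each $n\le K$, and Lemma 2 at most $2H+2$ further times. All conclusions hold together with probability at least $1-\delta$, and we work on this event.

To ensure bounded summands, call an episode *regular* if $0\le\underline Q\le\overline Q\le H$ and $0\le\underline V\le\overline V\le H$ at its start. In each invocation, set the summands to zero from the first irregular episode on, and also for visits that never occur. Lemma 4 shows that on the good event every episode is regular.

### Step 1: the value bounds certify the stored policies

The upper tables $\overline Q,\overline V,\overline R$ never increase, and the lower ones never decrease. Moreover,
$$
\max_a\mathbb E_{b\sim\nu_h^k(s)}\overline Q_h^k(s,a,b)\ \le\ \overline V_h^k(s)\ \le\ \mathbb D_{\pi_h^k}\overline Q_h^k(s),\tag{6}
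$$
and symmetrically for $\mu,\underline Q,\underline V$. Both inequalities hold initially, and step 4 of the algorithm maintains the right one. When $\overline V_h(s)$ changes, the left one is the CCE property. Otherwise $\nu_h(s)$ is unchanged and the left side can only decrease.

**Lemma 4.** *For all $k\le K+1$,*
$$
\underline Q^k\le Q^{\mu^k,\dagger}\le Q^\star\le Q^{\dagger,\nu^k}\le\overline Q^k,\qquad \underline V^k\le V^{\mu^k,\dagger}\le V^\star\le V^{\dagger,\nu^k}\le\overline V^k.
$$

*Proof.* We induct on $k$, so the episodes before $k$ are regular. Consider estimates (1) and (2) computed before episode $k$. By Lemma 3, replacing the samples by their means under $P$ changes (1) by $O(\sqrt{H^3\iota/n})$, and changes (2) by
$$
O\Big(\overline\sigma^{\rm a}\sqrt{H\iota/n}+\overline\sigma^{\rm r}\sqrt{\iota/n}+H(H\iota/n)^{3/4}\Big).
$$
These constants are absolute. By Lemma 1(b), the bonuses therefore cover both errors when $c_{\rm b}$ is large. Thus
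$$
Q^{\rm UCB}\ge r+\sum_i\eta_i^nP\overline V_i,\qquad \overline Q^{\rm R}\ge r+\sum_i\eta_i^nP\overline V_i+\sum_i(u_i^n-\eta_i^n)P\overline R_i .
$$
The last sum is nonnegative by Lemma 1(d), and $\overline V_i\ge\overline V_{h+1}^k$. Since $\overline Q_h^k$ is the minimum of $H$ and these estimates,
$$
\overline Q_h^k\ge\min\{H,\ r_h+P_h\overline V_{h+1}^k\}.\tag{7}
$$
If $\overline V_{h+1}^k\ge V_{h+1}^{\dagger,\nu^k}$, then (7) gives $\overline Q_h^k\ge Q_h^{\dagger,\nu^k}$, and (6) gives $\overline V_h^k\ge V_h^{\dagger,\nu^k}$. Backward induction on $h$ proves the upper bounds. The lower bounds are symmetric, and episode $k$ is then regular. ∎

Define three widths along the trajectory:
$$
d_h^k=(\overline V_h^k-\underline V_h^k)(s_h^k),\qquad q_h^k=(\overline Q_h^k-\underline Q_h^k)(s_h^k,a_h^k,b_h^k),\qquad g_h^k=\mathbb D_{\pi_h^k}(\overline Q_h^k-\underline Q_h^k)(s_h^k).
$$
They lie in $[0,H]$. The number $g_h^k$ is the conditional mean of $q_h^k$ just before the actions are drawn, and $d_h^k\le g_h^k$ by (6). Lemma 4 gives
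$$
\operatorname{Gap}(K)\le\sum_kd_1^k\le\sum_kg_1^k.\tag{8}
$$
As $\overline V_1-\underline V_1$ never increases, (8) also holds for the final policy pair.

### Step 2: a recursion with a threshold

From now on, when $(k,h)$ is given, $n$ is the number of earlier visits to the cell played at $(k,h)$, and $k_1,\dots,k_n$ are their episodes.

**Lemma 5.** *Let $\theta\in\{0,1/(4H)\}$. Suppose that numbers $\omega_h^k\ge0$ satisfy*
$$
q_h^k\le\sum_{i=1}^n\eta_i^n\,d_{h+1}^{k_i}+\omega_h^k\qquad\text{for all }k,h.\tag{9}
$$
*Then*
$$
\max_h\sum_k(g_h^k-H\theta)_+\lesssim\sum_{k,h}(\omega_h^k-\theta)_++H^3\iota .
$$

*Proof.* Fix $h$. Put $\theta_h=(H+1-h)\theta$, $X_k=(q_h^k-\theta_h)_+$ and $\Sigma=\sum_k\mathbb E_kX_k$, conditioning just before the actions at $(k,h)$. Since $X_k\in[0,H]$, the conditional variances sum to at most $H\Sigma$. Lemma 2 gives
$$
\Sigma-\sum_kX_k\le O\big(\sqrt{H\Sigma\iota}+H\iota\big)\le\frac{\Sigma}{H+1}+O(H^2\iota).
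$$
With Jensen's inequality, this yields
$$
\sum_k(g_h^k-\theta_h)_+\le\Sigma\le\Big(1+\frac1H\Big)\sum_kX_k+O(H^2\iota).
$$
By (9), $X_k\le\sum_i\eta_i^n(d_{h+1}^{k_i}-\theta_{h+1})_++(\omega_h^k-\theta)_+$. In the sum over $k$, the $i$-th visit to a cell receives total weight at most $\sum_{n\ge i}\eta_i^n\le1+1/H$. Hence
$$
\sum_k(g_h^k-\theta_h)_+\le\Big(1+\frac1H\Big)^2\sum_k(d_{h+1}^k-\theta_{h+1})_++2\sum_k(\omega_h^k-\theta)_++O(H^2\iota).\tag{10}
$$
Now iterate over $h$, using $d\le g$, $\theta_h\le H\theta$ and $(1+1/H)^{2H}\le\exp(2)$. ∎

In both applications we take $\omega_h^k=H$ when $n=0$.

### Step 3: large widths have a small total

Subtracting $Q^{\rm LCB}$ from $Q^{\rm UCB}$ gives (9) with $\omega_h^k=c/\sqrt n$, where $c=4c_{\rm b}\sqrt{H^3\iota}$. For $\theta=1/(4H)$, each cell contributes to $\sum(\omega_h^k-\theta)_+$ at most
$$
H+\int_0^\infty\Big(\frac c{\sqrt t}-\theta\Big)_+dt=H+\frac{c^2}{\theta}\lesssim H^4\iota .
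$$
Lemma 5 therefore gives, for every $h$,
$$
\sum_k\big(g_h^k-\tfrac14\big)_+\lesssim H^4D\iota.\tag{11}
$$
Let $e_h^k=g_h^k\mathbf 1\{g_h^k>1\}$. Since $e_h^k\le2(g_h^k-\frac14)_+$,
$$
E:=\sum_{k,h}e_h^k\lesssim H^5D\iota.\tag{12}
$$

### Step 4: the error of one reference update

Fix $(k,h)$ with $n\ge1$, let $x=(h,s,a,b)$ be its cell, and put $\Gamma=\overline R-\underline R$. Subtracting $\underline Q^{\rm R}$ from $\overline Q^{\rm R}$ gives
$$
q_h^k\le\sum_i\eta_i^nd_{h+1}^{k_i}+\sum_i(u_i^n-\eta_i^n)\Gamma_i(y_i)+\overline\beta_n+\underline\beta_n.\tag{13}
$$
Write $v_h^l=V_h^\star(s_h^l)$. Summing over all episodes $l$ that visit $x$, define
$$
E_x=\sum_le_{h+1}^l,\qquad Z_x=\sum_l\Big((v_{h+1}^l-v_h^l)^2+1+He_{h+1}^l\Big).
$$

**The reference term.** Let the table $F$ equal $\Gamma$ at settled states and $0$ elsewhere. Each entry of $F$ is zero until settlement and then a constant in $[0,1]$. So $PF_i$ is nondecreasing in $i$, and Lemmas 3 and 1(d) give
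$$
\sum_i(u_i^n-\eta_i^n)F_i(y_i)\le\sum_i(u_i^n-\eta_i^n)PF_i+O\big(\sqrt{H\iota/n}\big)\le O\big(\sqrt{H\iota/n}\big).
$$
At an unsettled state of steps $2,\dots,H$ we have $\Gamma=\overline V-\underline V>1$, and at step $H+1$ we have $\Gamma=0$. Thus $0\le(\Gamma_i-F_i)(y_i)\le e_{h+1}^{k_i}$. Since $u_i^n\le2/n$, this part contributes at most $2E_x/n$ to (13).

**The bonuses.** Before settlement $\overline R=\overline V$, and afterwards $\underline R\le\overline V\le\overline R\le\underline R+1$. Hence $\overline\sigma^{\rm a}\le1$.

The references are past values of $\overline V$ and $\underline V$, so they enclose $V^\star$. Therefore
$$
\big(\overline R_i(y_i)-v_{h+1}^{k_i}\big)^2\le\Gamma_i(y_i)^2\le1+He_{h+1}^{k_i}.
$$
A variance is at most the mean squared distance to any constant. Choosing the constant $V_h^\star(s)=v_h^{k_i}$, we obtain
$$
n(\overline\sigma^{\rm r})^2\le\sum_i\big(\overline R_i(y_i)-v_h^{k_i}\big)^2\le2Z_x .
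$$
The same bounds hold for the lower tables. By (3) and (13), inequality (9) thus holds with
$$
\omega_h^k\lesssim\iota\sqrt{\frac Hn}+\frac{H^2\iota^2}{n^{3/4}}+\frac{E_x+\iota\sqrt{Z_x}}{n}.\tag{14}
$$

### Step 5: summing the errors

We claim that
$$
\max_h\sum_kg_h^k\lesssim\iota^2\big(\sqrt{HDT}+H^5D\big).\tag{15}
$$
The left side is at most $T$, so we may assume $T\ge H^5D\iota$. Then $E\lesssim T$ by (12).

We first bound $Z=\sum_xZ_x$. The identity $(t'-t)^2=t'^2-t^2+2t(t-t')$ and $v_{H+1}^k=0$ give
$$
\sum_h(v_{h+1}^k-v_h^k)^2\le2\sum_hv_h^k(v_h^k-v_{h+1}^k).
$$
By Lemma 4 and (6), the conditional mean of $v_h^k-v_{h+1}^k$ before the actions at $(k,h)$ is
$$
\big(V_h^\star-\mathbb D_{\pi_h^k}Q_h^\star+\mathbb D_{\pi_h^k}r_h\big)(s_h^k)\le g_h^k+1\le e_h^k+2 .
$$
Apply Lemma 2 to the $T$ terms $v_h^k(v_h^k-v_{h+1}^k)$, each bounded by $H^2$ in absolute value. As $0\le v_h^k\le H$,
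$$
Z\lesssim HT+HE+H^2\sqrt{T\iota}+H^2\iota\lesssim HT .
$$

Now sum (14) over all visits. There are $T$ visits to $D$ cells, so by concavity the terms $n^{-\alpha}$ sum to $O(D^\alpha T^{1-\alpha})$ for $\alpha\in\{\frac12,\frac34\}$. Within one cell, the terms $1/n$ sum to $O(\iota)$. Also $\sum_xE_x\le E$ and $\sum_x\sqrt{Z_x}\le\sqrt{DZ}$. Including first visits,
$$
\sum_{k,h}\omega_h^k\lesssim HD+\iota\sqrt{HDT}+\iota^2H^2D^{3/4}T^{1/4}+\iota E+\iota^2\sqrt{DZ}\lesssim\iota^2\big(\sqrt{HDT}+H^5D\big).\tag{16}
$$
The last step uses (12) and
$$
H^2D^{3/4}T^{1/4}=(HDT)^{1/4}(H^{7/2}D)^{1/2}\le\sqrt{HDT}+H^{7/2}D.
$$
Lemma 5 with $\theta=0$ now proves (15).

If $T\ge SABH^{10}$, the first term of (15) dominates. Otherwise $\iota\le10\log(SABH/\delta)$. In either case (8) and (15) give (4), and dividing by $K=T/H$ shows that (5) suffices. This proves Theorem 1. ∎

## 5 Conclusion

With stored marginals, ME-Nash-QL has the sample complexity, burn-in cost, memory use and Markov output claimed in [1]. One recursion gives both the total cost of unsettled references and the final bound. We leave open whether a different model-free algorithm, or a special rule for choosing CCEs, can achieve (4) for the marginals of the policies it executes.

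## Appendix A. Learning rates

*Proof of Lemma 1.* Since $\eta_1=1$, the weights $\eta_i^n$ sum to 1 by induction on $n$. By the definition of $u^n$,
$$
\sum_i(u_i^n-\eta_i^n)c_i=\sum_j\eta_j^n\Big(\frac{c_1+\dots+c_j}{j}-c_j\Big).
$$
This proves (d) and shows that the $u_i^n$ also sum to 1.

As $\eta_{i+1}^n/\eta_i^n=(H+i)/i\ge1$, we have $\eta_i^n\le\eta_n\le2H/n$. The numbers $m_n=\sum_i\eta_i^n/i$ satisfy $m_1=1$ and, inductively,
$$
m_n=\frac{n-1}{H+n}\,m_{n-1}+\frac{H+1}{n(H+n)}\le\frac{2n+H+1}{n(H+n)}\le\frac2n .
$$
Since $u_i^n\le m_n$, this completes (a). Jensen's inequality gives $\sum_i\eta_i^ni^{-\alpha}\le m_n^\alpha\le2n^{-\alpha}$, and the lower bound in (b) follows from $i\le n$.

Finally, $H\eta_i^n=(n-1)\eta_i^{n-1}-n\eta_i^n$ for $n>i$. Telescoping gives $\sum_{n\ge i}\eta_i^n\le\eta_i(1+i/H)=1+1/H$, which is (c). ∎

## Appendix B. Freedman's inequality

*Proof of Lemma 2.* Put $Y_i=(X_i-\mathbb E_iX_i)/(2M)\in[-1,1]$ and $v'=v/(4M^2)\le m$. Let $L=\log(2m/\delta')$, so that $1\le L\lesssim\iota$.

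Because $\exp(t)\le1+t+t^2$ on $[-1,1]$, the process $\exp\sum_{i\le l}(\lambda Y_i-\lambda^2\mathbb E_iY_i^2)$ is a supermartingale for $|\lambda|\le1$. Apply Markov's inequality with $\lambda=\pm1/j$ for $j\in[m]$. With probability at least $1-\delta'$,
$$
\Big|\sum_iY_i\Big|\le\frac{v'}j+jL\qquad\text{for all }j\in[m].
$$
For $j=\max\{1,\lceil\sqrt{v'/L}\,\rceil\}$, the right side is at most $2\sqrt{v'L}+L$. Multiply by $2M$. ∎

*Proof of Lemma 3.* The sum is at most $4M$ in absolute value, so assume $\rho\iota\le1$. Let $W=\sum_ip_i\operatorname{Var}_P(f_i)\le M^2$. The visits to a cell occur at stopping times, so Lemma 2 applies along them and bounds the sum by $O(\sqrt{\rho\iota W}+M\rho\iota)$. This gives the first bound.

Apply that bound to $f_i$ and to $f_i^2$, with $w=p$. With Jensen's inequality, it gives
$$
W\le\sum_ip_iPf_i^2-\Big(\sum_ip_iPf_i\Big)^2\le\sigma^2+O\big(M^2\sqrt{\rho\iota}\big).
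$$
Substituting this for $W$ proves the second bound. ∎

## Appendix C. Proof of Proposition 1

**(a)** Take $S=H=B=1$ and $A=2$, with rewards $(1,0)$ or $(0,1)$. After a visit to the action with reward 1, both fresh upper estimates exceed $1=\overline Q$. After a visit to the other action, both fresh lower estimates are below $0=\underline Q$. The test in line 13 of [1] thus always fails, and $\pi$ never changes. The Nash gaps of the initial policy in the two games add up to 1, so one of them is at least $1/2$.

**(b)** Take $H=A=B=2$ and two states $s,s'$, with every episode starting at $s$.

- At step 1, row 1 pays $1/2$ and leads to $s$, while row 2 pays 0 and leads to $s'$.
- At step 2, the reward is 1 in column 2 of $s'$, and 0 otherwise.

Then $V_1^\star(s)=1/2$. Transitions are deterministic, so the sampling errors in Lemma 4 vanish and that lemma holds surely. In particular, $\underline Q=0$ wherever $Q^\star=0$.

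Start with the pure pair $(2,1)$ everywhere, and choose pure CCEs as follows. At step 2, choose column 1 and a row that maximizes $\overline Q_2$ in it. This is a CCE because $\underline Q_2$ stays identically zero. At step 1, choose a pair $(2,b)$ with $\overline Q_1(s,2,b)\ge\overline Q_1(s,1,b)$ if there is one; it is a CCE because $\underline Q_1(s,2,\cdot)=0$. Otherwise choose row 1 and a column that minimizes $\underline Q_1$ in it.

This run is deterministic, so (11) holds for it. Every episode that reaches $s'$ has $g_1^k\ge1/2$, so there are $O(\log K)$ such episodes. They include the first episode. Hence one of them is followed by $\Omega(K/\log K)$ consecutive episodes that avoid $s'$.

At that visit to $s'$, return instead the CCE made of column 2 and a row that maximizes $\overline Q_2$ in it. The ensuing episodes that avoid $s'$ are unaffected. In each of them, the current marginals satisfy $V_1^{\dagger,\nu}(s)=1$ and $V_1^{\mu,\dagger}(s)\le1/2$. ∎

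## Appendix D. The value of the executed policies

**Proposition 2.** *On the good event, $\sum_k|V_1^{\pi^k}-V_1^\star|(s_1^k)$ also obeys the bound (4).*

When $\min\{A,B\}=1$, this sum is exactly the cumulative Nash gap of the current marginals.

*Proof.* As in Step 5, assume $T\ge H^5D\iota$. Omitting the superscript $k$, (6) and (7) give
$$
(V_h^\pi-\overline V_h)_+\le(\mathbb D_{\pi_h}\overline Q_h-\overline V_h)+\mathbb D_{\pi_h}P_h(V_{h+1}^\pi-\overline V_{h+1})_+ ,
$$
and a symmetric inequality holds for $(\underline V_h-V_h^\pi)_+$. Unrolling both and using $\underline V_1\le V_1^\star\le\overline V_1$ shows that $|V_1^{\pi^k}-V_1^\star|(s_1^k)$ is at most the conditional mean, at the start of episode $k$, of
$$
Y_k=d_1^k+\sum_h(g_h^k-d_h^k)=\sum_h(g_h^k-d_{h+1}^k)\in[0,H^2].
$$
By Lemma 2, used as in Step 2, these means sum to at most $2\sum_kY_k+O(H^2\iota)$. Summing (10) over $h$ with $\theta=0$ gives
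$$
\sum_kY_k\le3\max_h\sum_kg_h^k+2\sum_{k,h}\omega_h^k+O(H^3\iota).
$$
The claim follows from (15) and (16), as in Step 5. ∎
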